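# The best ordering gives the AOR method convergence rate $h^{4/5}$ on the Poisson model problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Poisson model problem with mesh size $h$, the spectral radius of the SOR method is at least $1-2\pi h$, whatever the parameter and the ordering of the unknowns. We show that the acceleration parameter of the AOR method removes this barrier. In each dimension $d\ge2$, the infimum of the AOR spectral radius over all orderings and all real values of its two parameters lies between $1-Ch^{4/5}$ and $1-ch^{4/5}$. The ordering and parameters that give the upper bound are explicit. That bound also holds on arbitrary bounded grid domains, for uniformly elliptic $(2d+1)$-point schemes with Lipschitz coefficients.

*AMS classification:* 65F10; 65N22

*Keywords:* Linear systems; Iterative methods; Orderings; Rate of convergence

## 1. Introduction

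Let $d\ge2$, $h=1/N$, and consider the linear system

$$Au=f, \tag{1}$$

whose $n$ unknowns are indexed by a set $G\subseteq G_N=\{1,\dots,N-1\}^d$. Vectors are extended by zero to $\mathbb Z^d$, and $\partial_\nu u(x)=u(x+e_\nu)-u(x)$. The real symmetric matrix $A$ is given by

$$u^*Au=\sum_{\nu=1}^d\sum_{x\in\mathbb Z^d}a_\nu(x)|\partial_\nu u(x)|^2+\sum_{x\in G}q(x)|u(x)|^2, \tag{2}$$

where $1\le a_\nu\le\Lambda$, $|\partial_\kappa a_\nu|\le\Lambda h$ for all $\nu,\kappa$, and $q\ge0$. It is a two-cyclic, diagonally dominant Stieltjes matrix. The case $G=G_N$, $a_\nu=1$, $q=0$ is the *model matrix*. For $d=2$ this is the five-point Laplacian.

For the model matrix, Young's optimal SOR method [13] has a convergence rate of order $h$, and Varga [12] proved that no reordering of the unknowns improves it. Further parameters were introduced in the AOR method [6] and, for two-cyclic matrices, in the MAOR method [7]. Song [10] and Cvetković [3] found convergence areas for MAOR under strict diagonal dominance. Optimal AOR parameters for consistently ordered matrices were given in [1]. With a consistent ordering, however, the extra parameters do not change the order $h$ for the model matrix.

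We show that the acceleration parameter does change the order when it is combined with a suitable inconsistent ordering. Theorem 3 gives a rate of order at least $h^{4/5}$ for all matrices (2). Theorem 7 shows that, for the model matrix, no ordering and no real parameters give AOR a better order.

For a positive integer $\ell$, put $\sigma(t)=(-1)^{\lfloor t/\ell\rfloor}$. The sets $\ell m+\{0,\dots,\ell-1\}^d$, $m\in\mathbb Z^d$, are called *tiles*. Write $\nu'=\nu+1$ for $\nu<d$, and $d'=1$.

**Definition 1.** A total ordering $\prec$ of $G$ is an *$\ell$-vortex ordering* if, whenever $x$ and $x+e_\nu$ are points of $G$ in the same tile,

$$x\prec x+e_\nu\iff\sigma(x_{\nu'})=1 .$$

To obtain one, visit the tiles in any order and sweep each by nested loops, running the $\nu$th loop in the direction $\sigma(x_{\nu'})$. In the plane, the sweep directions of the tiles repeat the pattern

$$\begin{matrix}\nwarrow&\swarrow&\nwarrow&\swarrow\\ \nearrow&\searrow&\nearrow&\searrow\end{matrix}$$

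## 2. AOR method

Given an ordering, write $A=D-C_L-C_U$, where $D$ is diagonal, $C_L$ is strictly lower triangular in that ordering, and $C_U=C_L^T$. For $\omega,\gamma\in\mathbb R$, the AOR method is

$$u^{k+1}=\mathscr L_{\omega,\gamma}u^k+\omega(D-\gamma C_L)^{-1}f,\qquad \mathscr L_{\omega,\gamma}=I-\omega(D-\gamma C_L)^{-1}A. \tag{3}$$

The choice $\gamma=\omega$ is SOR. For $\gamma\neq0$, a step of (3) is one SOR sweep with factor $\gamma$, followed by a linear combination of the new and old vectors with weights $\omega/\gamma$ and $1-\omega/\gamma$.

The ordering enters through the skew-symmetric matrices

$$S=C_U-C_L,\qquad T=A^{-1/2}SA^{-1/2}.$$

Indeed, $C_L=(D-A-S)/2$, so that

$$A^{1/2}\mathscr L_{\omega,\gamma}A^{-1/2}=I-\omega Z^{-1},\qquad Z=\frac\gamma2(I+T)+\Big(1-\frac\gamma2\Big)A^{-1/2}DA^{-1/2}. \tag{4}$$

Put $b_\nu(x)=1$ if $x\prec x+e_\nu$, $b_\nu(x)=-1$ if $x+e_\nu\prec x$, and $b_\nu(x)=0$ if either point is outside $G$. Then

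$$\begin{aligned}B(u,v):=v^TSu&=\sum_{\nu,x}a_\nu(x)b_\nu(x)\big[v(x)u(x+e_\nu)-v(x+e_\nu)u(x)\big]\\&=\sum_{\nu,x}a_\nu b_\nu\,[v\,\partial_\nu u-u\,\partial_\nu v].\end{aligned} \tag{5}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|u\|_A=(u^*Au)^{1/2}$ for the energy norm, and $\rho$ for the spectral radius. Positive constants $c,C$ depend only on $d$ and $\Lambda$ and may change from line to line. We often use the discrete Poincaré inequality $\|u\|\le CN\|u\|_A$.

## 3. Convergence properties

For every ordering, (5) gives $|u^*Su|\le C\|u\|\|u\|_A$. A vortex ordering does better on smooth vectors, because its directions agree with a divergence-free flow except on the faces of the tiles. Estimating such a flow through its stream function is a standard device in the theory of convection–diffusion; see, e.g., [4].

**Lemma 2.** *For a matrix (2) with an $\ell$-vortex ordering and every complex vector $u$,*

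$$|u^*Su|\le C\ell\|u\|_A^2+C(\ell^{-1/2}+\ell h)\|u\|\|u\|_A .$$

**Proof.** Let $j_\nu(x)=\operatorname{Im}\big(\overline{u(x)}\,u(x+e_\nu)\big)$. Then $|j_\nu|\le|u||\partial_\nu u|$ and $u^*Su=2i\sum_{\nu,x}a_\nu b_\nu j_\nu$.

Fix $\nu$ and put $\kappa=\nu'$. We have $b_\nu j_\nu=\sigma(x_\kappa)j_\nu$ outside the set $F=\{x:x_\nu\equiv-1 \pmod \ell\}$. For $x\in F$,

$$|u(x)|^2\le\sum_{t=0}^{\ell-1}\Big(\frac2\ell|u(x-te_\nu)|^2+2\ell\,|\partial_\nu u(x-te_\nu)|^2\Big).$$

These segments are disjoint, so the Cauchy–Schwarz inequality gives

$$\sum_{x\in F}|j_\nu(x)|\le C\big(\ell^{-1/2}\|u\|+\ell^{1/2}\|u\|_A\big)\|u\|_A .$$

It remains to estimate $\sum_xa_\nu(x)\sigma(x_\kappa)j_\nu(x)$. Let $u_1,\dots,u_4$ be the values of $u$ at $x$, $x+e_\nu$, $x+e_\nu+e_\kappa$, $x+e_\kappa$. Then

$$\Gamma(x):=j_\nu(x)+j_\kappa(x+e_\nu)-j_\nu(x+e_\kappa)-j_\kappa(x)=\operatorname{Im}\big(\overline{(u_3-u_1)}\,(u_4-u_2)\big),$$

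and hence $\sum_x|\Gamma(x)|\le C\|u\|_A^2$. Choose $\psi:\mathbb Z\to[-\ell,\ell]$ with $\psi(t)-\psi(t-1)=\sigma(t)$, and put $\Psi(x)=a_\nu(x)\psi(x_\kappa)$. Summation by parts gives

$$\sum_x\Psi\Gamma=\sum_xj_\nu(x)\big[\Psi(x)-\Psi(x-e_\kappa)\big]-\sum_xj_\kappa(x)\big[\Psi(x)-\Psi(x-e_\nu)\big].$$

The first bracket is $a_\nu(x)\sigma(x_\kappa)+O(\ell h)$ and the second is $O(\ell h)$. Therefore

$$\Big|\sum_xa_\nu(x)\sigma(x_\kappa)j_\nu(x)\Big|\le C\ell\|u\|_A^2+C\ell h\|u\|\|u\|_A .\qquad\square$$

### 3.1. Vortex orderings

Let $\mu=\rho(I-D^{-1}A)$ and $\delta=1-\mu\in(0,1]$. Since $A$ is two-cyclic, $\delta$ is the smallest eigenvalue of $D^{-1}A$. The Poincaré inequality gives $u^*Du\le CN^2u^*Au$, so $\delta\ge ch^2$.

**Theorem 3.** *Let $A$ have the form (2), with $d\ge2$. Take*

$$\ell=\lceil\delta^{-1/5}\rceil,\qquad\omega=1,\qquad\gamma=2-\tfrac12\delta^{3/5},$$

*and any $\ell$-vortex ordering. Then*

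$$\|\mathscr L_{\omega,\gamma}^k\|_A\le(1+\sqrt2)\,(1-c\delta^{2/5})^k,\qquad k=0,1,\dots$$

*In particular, $\rho(\mathscr L_{\omega,\gamma})\le1-ch^{4/5}$.*

**Proof.** By (4), every point of the numerical range of $Z$ has the form

$$z=\frac\gamma2+\frac14\delta^{3/5}t+\frac\gamma2u^*Su,\qquad\|u\|_A=1,\quad t=u^*Du .$$

Here $\|u\|^2\le t\le1/\delta$, so $3/4\le\operatorname{Re}z\le2\delta^{-2/5}$. Since $h\le C\delta^{1/2}$, we have $\ell^{-1/2}+\ell h\le C\delta^{1/10}$. Lemma 2 now gives

$$(\operatorname{Im}z)^2\le C(\delta^{-2/5}+\delta^{1/5}t)\le C\delta^{-2/5}\operatorname{Re}z .$$

Thus $|z|^2\le C\delta^{-2/5}\operatorname{Re}z$, and

$$\Big|1-\frac1z\Big|^2=1-\frac{2\operatorname{Re}z-1}{|z|^2}\le1-\frac{2\operatorname{Re}z}{3|z|^2}\le1-c\delta^{2/5}.$$

By the theorem of Crouzeix and Palencia [2], if a rational function $g$ has no pole in the numerical range of $Z$, then $\|g(Z)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ there. Apply this to $g(z)=(1-1/z)^k$ and use (4). $\square$

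### 3.2. Arbitrary orderings

In this subsection $A$ is the model matrix, $N\ge3$, and the ordering is arbitrary. The eigenvectors of $A$ are $\prod_\nu\sin(\pi hm_\nu x_\nu)$, $m\in G_N$, with eigenvalues $4\sum_\nu\sin^2(\pi hm_\nu/2)$. Listed in increasing order, the eigenvalues $\alpha_k$ satisfy

$$\alpha_1\le Ch^2,\qquad\alpha_1/\alpha_2\le1-c,\qquad\alpha_1/\alpha_k\le Ck^{-2/d}. \tag{6}$$

Put $\varphi(y)=\prod_\nu\sin\pi y_\nu$, $\phi(x)=\varphi(hx)$ for $x\in G_N$, and $R=N^{d/2-1}$. Then $cR\le\|\phi\|_A\le CR$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $T$, and set

$$\beta=\frac{\|A^{-1/2}S\phi\|}{\|\phi\|_A}=\max_{v\ne0}\frac{|B(\phi,v)|}{\|\phi\|_A\|v\|_A},\qquad\Sigma_r=\sum_{k\le r}s_k^2,\qquad H_r=\sum_{k\le r}k^{-2/d}.$$

From (5) we have $\beta\le CN$. Finally, let $p=\max\{2,d-1\}$. Then $p>d/2$ and

$$r^{1-2/p}\le H_r\le r^{1-2/d}(1+\log r),\qquad r^{1-2/p}/H_r\to0\quad(r\to\infty). \tag{7}$$

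Lemmas 4 and 5 will show that fast convergence forces $\beta$ and most of the $s_k$ to be small. Lemma 6 shows that no ordering can make them all too small.

**Lemma 4.** *Let $E$ be a real multiple of $A^{-1}$, and let $\eta=\|E\|$.*

(a) *We have $\eta\le C\big(\beta+\rho(E+T)\big)$.*

(b) *If every eigenvalue $y$ of $E+T$ satisfies $|y|^2\le\Theta(1+|\operatorname{Re}y|)$, then*

$$\Sigma_r\le C\big(\Theta r+\Theta\eta H_r+\eta^2r^{1-2/p}\big),\qquad1\le r\le n .$$

**Proof.** Since $-(E+T)^T=-E+T$, we may assume that $E$ is positive semidefinite.

(a) In a real orthonormal eigenbasis of $A$,

$$E+T=\begin{bmatrix}\eta&-t^T\\t&Y\end{bmatrix},\qquad\|t\|=\beta,$$

and the symmetric part of $Y$ is at most $\eta_2I$, where $\eta_2=\eta\alpha_1/\alpha_2$. If $\beta\ge(\eta-\eta_2)/2$, the claim follows from (6).

Suppose that $\beta<(\eta-\eta_2)/2$. For real $y>\eta_2$ we have $\|(yI-Y)^{-1}\|\le1/(y-\eta_2)$. Hence the Schur complement

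$$y-\eta+t^T(yI-Y)^{-1}t$$

is negative at $y=(\eta+\eta_2)/2$. It is positive for large $y$, so $E+T$ has a real eigenvalue greater than $\eta/2$.

(b) As in [8], we use a Schur basis. In it $E+T=\Delta+U$, with $\Delta$ diagonal and $U$ strictly upper triangular, and therefore

$$E=\operatorname{Re}\Delta+\tfrac12(U+U^*),\qquad T=i\operatorname{Im}\Delta+\tfrac12(U-U^*).$$

Matsaev's theorem [5, Ch. III] states that, for $1<p<\infty$, taking the strictly upper triangular part is bounded in the Schatten norm $\|\cdot\|_{S_p}$, with a bound depending only on $p$. (For $d\le3$ we have $p=2$, where this is obvious.) By (6) and $p>d/2$,

$$\|U\|_{S_p}\le C\|E\|_{S_p}\le C\eta .$$

Let $\|X\|_{(r)}$ be the Euclidean length of the vector of the $r$ largest singular values of $X$. This is a norm, and Hölder's inequality gives $\|U\|_{(r)}^2\le C\eta^2r^{1-2/p}$.

The sum of any $r$ diagonal entries of $E$ is at most the sum of its $r$ largest eigenvalues, hence at most $C\eta H_r$. The hypothesis therefore gives $\|\Delta\|_{(r)}^2\le\Theta(r+C\eta H_r)$. The claim follows from $\Sigma_r^{1/2}\le\|\Delta\|_{(r)}+\|U\|_{(r)}$. $\square$

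In the next lemma, $C_K$ and $O_K$ may also depend on $K$, while $c$ and $C$ do not.

**Lemma 5.** *Let $K$ be a positive integer and $r=(2K+1)^d$. For $N\ge C_K$,*

$$\beta^2H_r\le C\Sigma_r+C_K .$$

**Proof.** For $m\in\mathbb Z^d$ write $|m|=\max_\nu|m_\nu|$. Let $\mathcal M$ be the set of $m$ with $1\le|m|\le K$ and $\min_\nu|m_\nu|\ge|m|/2$. For $m\in\mathcal M$ put

$$f_m(x)=e^{2\pi ih\,m\cdot x},\qquad\beta_m=R^{-1}\|A^{-1/2}S(\phi f_m)\| .$$

Let $\hat\beta_m$ be the maximum of $\beta_{m'}$ over the $2^d$ vectors $m'$ obtained from $m$ by changing signs of coordinates.

*Step 1.* For $N>2K$ the $f_m$ are orthogonal on $\{0,\dots,N-1\}^d$. If $g=\sum_m\xi_mf_m/|m|$, then summation over this set gives

$$\sum|g|^2\le N^d\|\xi\|^2,\qquad\sum|\partial_\nu g|^2\le Ch^2N^d\|\xi\|^2 .$$

Since $|\phi|\le1$ and $|\partial_\nu\phi|\le\pi h$, it follows that $\|\phi g\|_A\le CR\|\xi\|$. Thus the matrix $V$ with columns $A^{1/2}(\phi f_m)/(R|m|)$ has norm at most $C$ and rank at most $r$. Consequently,

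$$\sum_{m\in\mathcal M}\frac{\hat\beta_m^2}{|m|^2}\le2^d\|TV\|_{S_2}^2\le C\Sigma_r . \tag{8}$$

*Step 2.* Fix $m\in\mathcal M$. For a real vector $w$ put

$$B_\nu(w)=\sum_xb_\nu\phi w,\qquad[w]=\|w\|_A+h|m|\,\|w\| .$$

With $\theta_\nu=2\pi hm_\nu$, formula (5) gives

$$\begin{aligned}B(\phi f_m,w\bar f_m)&=\sum_{\nu,x}b_\nu(x)\big[w(x)\phi(x+e_\nu)e^{i\theta_\nu}-w(x+e_\nu)\phi(x)e^{-i\theta_\nu}\big]\\&=B(\phi,w)+4\pi ih\sum_\nu m_\nu B_\nu(w)+O_K(R\|w\|_A).\end{aligned}$$

Indeed, the remainder is at most $C_K\sum_{\nu,x}(h^2|w|+h|\partial_\nu w|)$, to which we apply the Cauchy–Schwarz and Poincaré inequalities. The left side has modulus at most $\beta_mR\|w\bar f_m\|_A\le C\beta_mR[w]$.

The real part of this identity bounds $B(\phi,w)$. To bound $B_\nu(w)$, take the imaginary part and subtract the corresponding identity with $m_\nu$ replaced by $-m_\nu$. Since $|m_\nu|\ge|m|/2$, we obtain

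$$|B(\phi,w)|+h|m|\sum_\nu|B_\nu(w)|\le(C\hat\beta_m+C_K)\,R\,[w]. \tag{9}$$

*Step 3.* Choose a real $v$ with $\|v\|_A=1$ and $B(\phi,v)=\beta\|\phi\|_A$. Write $v=v_0+v_1$, where $v_0$ collects the terms of the sine expansion whose indices are all at most $|m|$. Then $[v_1]\le C$, so (9) bounds $B(\phi,v_1)$.

Write $v_0(x)=R^{-1}P(hx)$. Here $P$ is a sine polynomial of degree at most $|m|$ in each variable, and $\int|\nabla P|^2\le C$, all integrals being over $[0,1]^d$. The quotient $P/\varphi$ is a cosine polynomial. Hence

$$F_\nu=\varphi\,\frac{\partial}{\partial y_\nu}\Big(\frac P\varphi\Big)$$

is a trigonometric polynomial of degree at most $|m|$ in each variable. It is even or odd in each variable and vanishes on the boundary of the cube. Integration by parts and Parseval's identity give, respectively,

$$\sum_\nu\int F_\nu^2=\int|\nabla P|^2-d\pi^2\int P^2\le C,\qquad\int|\nabla F_\nu|^2\le C|m|^2 .$$

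The polynomials $P$ and $F_\nu$ lie in a bounded subset of a finite-dimensional space determined by $K$. Their derivatives of order at most two are therefore bounded by $C_K$.

Put $w_\nu(x)=R^{-1}F_\nu(hx)$ on $G_N$. Comparing Riemann sums with the integrals above gives $[w_\nu]\le C|m|$ for $N\ge C_K$. Wherever $b_\nu\neq0$, Taylor's formula gives

$$v_0\,\partial_\nu\phi-\phi\,\partial_\nu v_0=-h\phi w_\nu+O_K(h^2/R).$$

Thus $B(\phi,v_0)=-h\sum_\nu B_\nu(w_\nu)+O_K(R)$. Applying (9) to $v_1$ and to each $w_\nu$, we conclude that

$$\beta\le C\hat\beta_m+C_K\qquad(m\in\mathcal M).$$

Square this inequality, divide by $|m|^2$ and sum over $\mathcal M$. The lemma follows from (8), because

$$\sum_{m\in\mathcal M}|m|^{-2}\ge c\sum_{j=1}^Kj^{d-3}\ge cH_r .\qquad\square$$

So far we have not used the fact that the signs $b_\nu$ come from an ordering. This is the content of the last lemma.

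**Lemma 6.** *There is a constant $c_0>0$, depending only on $d$, such that for every ordering and every integer $\ell$ with $1/c_0\le\ell\le c_0N$, at least one of the following holds:*

(i) *$\beta\ge c_0N/\sqrt\ell$;*

(ii) *$T$ has at least $c_0(N/\ell)^d$ singular values greater than or equal to $c_0\ell$.*

**Proof.** Let $J$ be a multiple of $4$, to be fixed in Step 1, and put $L=J\ell$. The constant $c_0$ is chosen last, so we may assume that $\ell$ and $N/L$ are large.

Inside $[N/4,3N/4]^d$ choose at least $c(N/L)^d$ *boxes* $x^0+\{0,\dots,L\}^d$, at mutual distance at least $2$. In each box, divide $x^0+\{0,\dots,L-1\}^d$ into $J^d$ cubic *blocks* of $\ell^d$ points. Call the box *balanced* if

$$\Big|\sum_{x\in Q}b_\nu(x)\Big|\le\frac{\ell^d}J\qquad\text{for each of its blocks }Q\text{ and each }\nu .$$

We use the following inequality for a discrete cube $Q$ of $s^d$ points, where $g_Q$ is the mean of $g$ on $Q$:

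$$\sum_{x\in Q}|g(x)-g_Q|\le s\sum_\nu\ \sum_{x,\,x+e_\nu\in Q}|\partial_\nu g(x)|. \tag{10}$$

It is immediate in one dimension, and follows in general by averaging over one coordinate at a time.

*Step 1: one balanced box.* In this step the constants do not depend on $J$. Translate coordinates so that $x^0=0$. Let $\chi(x)=\prod_\nu\sin^2(\pi x_\nu/L)$ in the box, and $\chi=0$ outside it. As a function on $[0,L]^d$, it satisfies $|\nabla\chi|\le C\sqrt\chi/L$ and has second derivatives bounded by $C/L^2$.

Let $Q_0=\{L/4,\dots,3L/4-1\}^d$. Choose a final segment of the ordering that contains exactly half of $Q_0$, and let $g$ be its indicator function. Since $g$ is nondecreasing along the ordering, $b_\nu\partial_\nu g=|\partial_\nu g|$ in the box. Hence

$$\sum_{\nu,x}b_\nu\partial_\nu(\chi g)=W+\sum_{\nu,x}b_\nu g\,\partial_\nu\chi,\qquad W:=\sum_{\nu,x}\chi(x+e_\nu)|\partial_\nu g(x)| .$$

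On $Q_0$ we have $\chi\ge2^{-d}$ and $|g-g_{Q_0}|=1/2$. So (10) gives $W\ge cL^{d-1}$.

For a block $Q$, let $\chi_Q=\min_Q\chi$, and let $n_Q$ be the number of edges within $Q$ on which $g$ changes value. Then $\sum_Q\chi_Qn_Q\le W$. By (10),

$$\sum_{x\in Q}|g-g_Q|\le\min\{\ell^d,\ell n_Q\}\le(\ell^{d+1}n_Q)^{1/2}.$$

Since the box is balanced, it follows that

$$\Big|\sum_{x\in Q}b_\nu g\Big|\le\frac{\ell^d}J+(\ell^{d+1}n_Q)^{1/2}.$$

On $Q$, the function $\partial_\nu\chi$ differs by at most $C\ell/L^2$ from a constant of modulus at most $C\sqrt{\chi_Q}/L$. Summing over the $J^d$ blocks and using the Cauchy–Schwarz inequality, we get

$$\Big|\sum_{\nu,x}b_\nu g\,\partial_\nu\chi\Big|\le\frac{CL^{d-1}}J+C\Big(\frac{L^{d-1}W}J\Big)^{1/2}\le\frac{CW}{\sqrt J}.$$

Now fix $J$, depending only on $d$, so that the right side is at most $W/2$. Then

$$\sum_{\nu,x}b_\nu\partial_\nu(\chi g)\ge\frac W2,\qquad\|\chi g\|_A^2\le2W+CL^{d-2}\le CW. \tag{11}$$

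*Step 2: at least half of the boxes are balanced.* Let $w$ be the sum of the functions $L^{d-1}\chi g/W$ belonging to the balanced boxes. By (11) and $W\ge cL^{d-1}$,

$$0\le w\le C,\qquad\sum_{\nu,x}b_\nu\partial_\nu w\ge\frac{cN^d}L,\qquad\|w\|_A^2\le\frac{CN^d}L .$$

Put $v=w/\phi$. In the boxes, $\phi\ge c$ and $\phi(x+e_\nu)/\phi(x)=1+O(h)$. Therefore $\|v\|_A^2\le CN^d/L$, and (5) gives

$$B(\phi,v)=-\sum_{\nu,x}b_\nu\partial_\nu w+O(N^{d-1}).$$

As $N/L$ is large, $|B(\phi,v)|\ge cN^d/L$. Hence $\beta\ge cR^{-1}(N^d/L)^{1/2}=cN/\sqrt L$, which gives (i).

*Step 3: at least half of the boxes are not balanced.* In each such box choose $Q$ and $\nu$ with $|\sum_{x\in Q}b_\nu(x)|>\ell^d/J$. Put

$$u(x)=\min\Big\{1,\ \frac{8dJ}\ell\operatorname{dist}(x,\mathbb Z^d\setminus Q)\Big\},\qquad v(x)=u(x)\,\frac{x_\nu-x^0_\nu}L .$$

Then $\|u\|_A^2$ and $\|v\|_A^2$ are at most $C\ell^{d-2}$. For $\ell\ge8dJ$, the product $u(x)u(x+e_\nu)$ differs from $1$ at no more than $\ell^d/(2J)$ points of $Q$, and it vanishes outside $Q$. By (5),

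$$|B(u,v)|=\frac1L\Big|\sum_xb_\nu(x)u(x)u(x+e_\nu)\Big|\ge\frac{\ell^{d-1}}{2J^2}\ge c\ell\,\|u\|_A\|v\|_A .$$

Neither $A$ nor $S$ couples different boxes. So the vectors $A^{1/2}u/\|u\|_A$ form an orthonormal family, and so do the vectors $A^{1/2}v/\|v\|_A$. The matrix of $T$ between these two families is diagonal, with diagonal entries of modulus at least $c\ell$. This gives (ii). $\square$

**Theorem 7.** *Let $A$ be the model matrix in dimension $d\ge2$. For every ordering and all $\omega,\gamma\in\mathbb R$,*

$$\rho(\mathscr L_{\omega,\gamma})\ge1-Ch^{4/5}.$$

*Consequently, with positive constants depending only on $d$,*

$$1-Ch^{4/5}\le\inf_{\prec,\ \omega,\ \gamma}\rho(\mathscr L_{\omega,\gamma})\le1-ch^{4/5}. \tag{12}$$

**Proof.** We may assume that $N$ is large and that $\rho=\rho(\mathscr L_{\omega,\gamma})<1$. Put $\Theta=40d/(1-\rho)$. We must show that $\Theta\ge cN^{4/5}$.

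By (4), every eigenvalue $z$ of $Z$ satisfies $|z-\omega|\le\rho|z|$, and so $|\omega|\le2|z|$. Since $\det A$ is a positive integer, $0<\det Z=(2d)^n/\det A\le(2d)^n$. Some eigenvalue thus has modulus at most $2d$, whence $|\omega|\le4d$. For every eigenvalue we then have $(1-\rho^2)|z|^2\le2\omega\operatorname{Re}z\le8d|\operatorname{Re}z|$, and therefore

$$|z|^2\le\tfrac15\Theta\,|\operatorname{Re}z| . \tag{13}$$

In particular, $\rho(Z)\le\Theta$. For $\gamma\ne0$ we can write

$$Z=\frac\gamma2(I+E+T),\qquad E=\frac{2d(2-\gamma)}\gamma A^{-1},\qquad\eta=\|E\| .$$

If $\gamma=0$, then $\Theta\ge\rho(Z)=2d/\alpha_1\ge cN^2$. If $0<|\gamma|\le1$, Lemma 4(a) and $\beta\le CN$ give

$$cN^2\le|\gamma|\eta\le C(N+\Theta),$$

and again $\Theta\ge cN^2$.

Now let $|\gamma|>1$. By (13), each eigenvalue $y$ of $E+T$ satisfies $|1+y|^2\le\frac25\Theta|1+\operatorname{Re}y|$. It follows that

$$|y|^2\le\Theta(1+|\operatorname{Re}y|),\qquad|y|\le2\Theta .$$

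Lemma 4(a) gives $\eta\le C(\beta+\Theta)$. For $r=(2K+1)^d$, Lemmas 4(b) and 5 then give

$$\beta^2\le C_K\Theta+C\Theta(\beta+\Theta)+C\,\frac{r^{1-2/p}}{H_r}\,(\beta+\Theta)^2 .$$

By (7) we can fix $K$, depending only on $d$, so that the coefficient of $(\beta+\Theta)^2$ is at most $1/4$. We obtain

$$\beta\le C\Theta,\qquad\eta\le C\Theta. \tag{14}$$

Return to Lemma 4(b), now with arbitrary $r\le n$. From (7), (14) and $rs_r^2\le\Sigma_r$, there is a constant $C_1\ge1$ such that

$$s_r^2\le C_1\big(\Theta+\Theta^2r^{-2/d}\log N\big). \tag{15}$$

We may suppose that $\Theta\le N^{4/5}$. For large $N$, Lemma 6 then applies with $\ell=\lceil\sqrt{2C_1\Theta}/c_0\rceil$. If (ii) held, (15) with $r=\lceil c_0(N/\ell)^d\rceil$ would give

$$c_0^2\ell^2\le\tfrac12c_0^2\ell^2+C\ell^2N^{-2/5}\log N,$$

which is false for large $N$. So (i) holds, and (14) gives

$$C\Theta\ge\beta\ge c_0N\ell^{-1/2}\ge cN\Theta^{-1/4}.$$

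Hence $\Theta\ge cN^{4/5}$. The upper bound in (12) is Theorem 3. $\square$

**Comments and remarks.** We compare these results with those known for the same matrices.

For an irreducible Stieltjes matrix, Varga [12] proved that SOR in any ordering has spectral radius at least $\omega_b-1$, where $\omega_b=2/(1+\sqrt{1-\mu^2})$. Since $\omega_b-1\ge1-2\sqrt{2\delta}$, Theorem 3 replaces Young's square-root law $\delta^{1/2}$ by $\delta^{2/5}$. For the model matrix it reduces the energy norm of any error by a factor $\varepsilon\le1/2$ in $O(h^{-4/5}\log(1/\varepsilon))$ sweeps. Every SOR method needs at least $ch^{-1}\log(1/\varepsilon)$ sweeps for this when $h$ is small.

The MAOR method of [3,7,10] uses the red–black ordering and has three parameters. To each nonzero Jacobi eigenvalue $\mu_j$ there correspond two MAOR eigenvalues, the roots $\lambda_1,\lambda_2$ of

$$(\lambda+\omega_1-1)(\lambda+\omega_2-1)=\omega_1(\omega_2-\gamma+\gamma\lambda)\mu_j^2 ;$$

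see [7]. Thus $(1-\lambda_1)(1-\lambda_2)=\omega_1\omega_2(1-\mu_j^2)$. For small $h$ the model matrix has some $\mu_j\in(0,1/2]$, so convergence requires $|\omega_1\omega_2|\le16/3$. Taking $\mu_j=\cos\pi h$ then shows that the spectral radius is at least $1-4\pi h/\sqrt3$. The same calculation, with $\omega_1=\omega_2$, covers AOR in every consistent ordering. So the gain in (12) needs both the acceleration parameter and an inconsistent ordering. It also needs $d\ge2$, because every ordering of a path is consistent.

Oswald and Zhou [9] used reordering to remove a logarithmic factor from worst-case SOR bounds for general positive semidefinite matrices. Tavakoli [11] swept subdomains in different directions in order to parallelize SOR. His directions follow another pattern and change from sweep to sweep, and the reported rates are close to those of sequential SOR.

Theorem 7 concerns the stationary method (3), with two scalar parameters and one fixed ordering. It does not apply to multigrid or to polynomially accelerated SSOR, which are faster on the model problem. We have not tried to optimize the constants in (12).
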